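# Distributed Rejection of Unknown Inputs: An Exact Test for Smooth Inputs and Undecidability for Bounded Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed unknown input observers let a network act against inputs that it cannot measure, as when a platoon keeps its spacing behind a maneuvering leader. This paper asks when such rejection is possible at all. We consider a linear time-invariant plant with any number of stations, any directed communication graph, and all well-posed causal controllers, including sliding-mode ones. The regulated output must tend to zero, with ultimately bounded state and control. Under a standard stabilizability assumption, we derive a necessary condition in the form of a linear matrix equation. It is also sufficient if the unknown input does not mask the couplings needed for signaling. This covers bounded inputs on strongly connected graphs, and sufficiently smooth inputs on every graph, even one without links. The controller that we construct uses unbounded sampling rates. For inputs that are merely bounded, we prove that no general test exists: solvability is undecidable for stable plants with integer data, two scalar unknown inputs and no communication.

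## I. Introduction

Distributed unknown input observers (DUIOs) reconstruct the state of a plant at nodes that each know only part of its input [4]. Zhao, Yang, Parisini and Chen [1] removed the local rank condition of earlier designs. They combine a bound on the unknown input, a discontinuous coupling term, and the joint condition $\bigcap_i\mathscr W^*_{g,i}=0$ on local conditioned invariant subspaces. Their approach is extended in [2] and carried to output feedback in [3].

The application in [1] is a control problem: the spacing errors of a platoon should vanish whatever the leader does. It is treated there by simulation, on a connected undirected graph. To pose it in general, consider the linear time-invariant (LTI) plant

$$\dot x=Ax+\sum_{i=1}^NB_iu_i+Ew,\qquad y_i=C_ix+D_iw,\qquad z=Hx,\tag{1}$$

with state $x\in\mathbb R^n$, unknown input $w\in\mathbb R^q$ and regulated output $z$. Station $i\in\mathbf N=\{1,\dots,N\}$ measures $y_i$ and applies $u_i$. The term $D_iw$ accounts for locally known inputs and for corrupted sensors. The aim is $z(t)\to0$.

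For one station and LTI compensators, this problem is settled by comparing $\mathscr W_g^*$ with its dual $\mathscr V_g^*$ [5]. The decentralized problem dates from [6], [7], and we know of no published necessary and sufficient condition for the general case. Linear synthesis is convex for partially nested and quadratically invariant information patterns [8], [9]. For other patterns, stations can signal through the plant. Signaling settles stabilization [10], [11], and recovers nearly centralized performance for classes of strongly connected plants [12], [13]. The classical arguments that reduce disturbance rejection to LTI design concern linear time-varying or differentiable controllers [14], [15], and so miss discontinuous laws such as the one in [1]. On the negative side, structured linear design can be NP-hard [16], and decentralized problems for finite automata can be undecidable [17], [18].

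This paper makes the following contributions.

- Under a stabilizability assumption, we prove a decidable necessary condition that every well-posed causal controller must respect. No continuity of the controller is required.
- We prove that the condition is sufficient under a relative degree assumption on the couplings (Theorem 1). That assumption is automatic on strongly connected graphs, and on all graphs if $w$ has $n$ bounded derivatives (Corollary 1).
- We prove that solvability is undecidable without the relative degree assumption (Theorem 2). The solvable instances are solved by linear periodic controllers, and the others defeat every well-posed causal controller. The conclusion therefore holds for every controller class between these two.

Section II states the problem. Section III reduces it to a linear equation, and Section IV constructs the controller. Section V proves undecidability. Section VI treats a platoon and two small examples, and Section VII concludes.

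## II. Preliminaries and Problem Statement

### A. Notation

We write $|\cdot|$ for the maximum norm of a vector. The symbol $\|\cdot\|$ denotes the essential supremum norm of a signal and the induced norm of a matrix or stable filter. Signals that agree almost everywhere are identified. The imaginary unit is $\imath$, and $\theta=1/(s+1)$. A transfer function also denotes its causal convolution operator.

Let $\mathbf R$ be the ring of proper real rational functions without poles in $\operatorname{Re}s\ge0$. It is a principal ideal domain, so matrices over it have Smith forms [19]. The letter $c$ denotes constants that may change from line to line.

### B. Links and Couplings

The stations communicate over a directed graph $\mathcal G$, whose arcs are called *links*. Put

$$P_{ij}=C_i(sI-A)^{-1}B_j,\qquad P_{iw}=C_i(sI-A)^{-1}E+D_i .$$

For $j\ne i$, there is a *coupling* $j\to i$ if $P_{ij}\neq0$. It is *visible* if there are real vectors $a,b$ such that $a^\top P_{ij}b$ is nonzero and has relative degree at most that of every entry of $a^\top P_{iw}$. The zero function has infinite relative degree. A coupling that is not visible is *masked*.

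Let $\mathbf S_i$ consist of $i$ and all stations from which $i$ can be reached along links and couplings. Stations with the same set $\mathbf S_i$ form a *cluster*. Let $y_j^0$ be the output produced by $(x_0,w)$ when $u=0$. Then

$$y_j=y_j^0+\sum_{l\in\mathbf S_i}P_{jl}u_l,\qquad j\in\mathbf S_i .\tag{2}$$

### C. Problem Statement

A *controller* prescribes a relation for each station $i$ and each interval $[0,T]$. The relation involves only the signals $(y_j,u_j)$ on $[0,T]$ of station $i$ and of the stations from which $i$ can be reached in $\mathcal G$. It must be preserved by restriction to shorter intervals. Causal feedback maps, Filippov inclusions and sampled-data laws all have this form.

A controller is *well posed* if, for all $(x_0,w)$, $i$ and $T$, equations (2) and the relations of the stations in $\mathbf S_i$ have exactly one bounded solution on $[0,T]$. We also require this solution to be a Borel function of $(x_0,w)$, with the $L^1$ topology on signals. Uniqueness gives the following property.

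**(I)** On $[0,T]$, the signals $(y_j,u_j)_{j\in\mathbf S_i}$ are determined by $(y^0_j)_{j\in\mathbf S_i}$.

**Assumption 1.** The unknown input is measurable and has a known bound, normalized to $\|w\|\le1$.

A well-posed controller *rejects* $w$ if there is a constant $\gamma$ such that, for every $x_0$ and every such $w$,

$$\limsup_{t\to\infty}\big(|x(t)|+|u(t)|\big)\le\gamma,\qquad\lim_{t\to\infty}z(t)=0.\tag{3}$$

**Assumption 2.** The plant can be stabilized by LTI compensators, one for each cluster, acting from the outputs of that cluster to its inputs.

Assumption 2 says that the quotient fixed modes are stable, the usual condition for stabilization by general decentralized laws [11]. It holds whenever $A$ is Hurwitz. Both assumptions are in force throughout.

## III. Reduction to a Linear Equation

### A. Local Filters

**Lemma 1.** *There are filters*

$$\dot\xi_i=F_i\xi_i+G_iy_i+L_iu_i,\qquad\xi_i(0)=0,$$

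*with $F_i$ Hurwitz and $\theta y_i$ among the components of $\xi_i$, and a matrix $J=[J_{ij}]$ with $J_{ij}=0$ between different clusters, such that $u=J\xi+v$ gives the system with state $(x,\xi)$ a Hurwitz state matrix.*

*Proof.* Add fast lags to the compensators of Assumption 2 and remove their unobservable modes. Each is then strictly proper and observable. By output injection, its state equation can be written as $\dot\zeta=F\zeta+\sum_j(G_jy_j+L_ju_j)$ with $F$ Hurwitz, where $j$ runs over the cluster. Split $\zeta$ into one summand for each $j$, and append $\theta y_j$ to that summand. The added modes are those of $F$ and $-1$. ∎

In this stable system, let $T_{zw}$ and $T_{zv}=[T_{z1}\ \cdots\ T_{zN}]$ be the transfer matrices from $w$ and $v$ to $z$. Let $T_{\xi v}$ be the one from $v$ to $\xi$, and $T_{iw}$ the one from $w$ to $(\xi_j)_{j\in\mathbf S_i}$. All are strictly proper. By (2), $v_l$ affects $\xi_j$ only if $l\in\mathbf S_j$.

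Consider the equation

$$T_{zw}+\sum_{i=1}^NT_{zi}\,Q_i\,T_{iw}=0\tag{4}$$

and the following two conditions.

**(C1)** There is $c$ such that, for every real $\omega$, some complex matrices $Q_i$ solve (4) at $s=\imath\omega$ and satisfy $\|Q_iT_{iw}(\imath\omega)\|\le c$.

**(C2)** Near every $\lambda$ with $\operatorname{Re}\lambda>0$, equation (4) has a holomorphic solution.

Both conditions are decidable for rational data. Condition (C1) is a first-order sentence over the reals, so Tarski's theorem applies. For (C2), vectorize (4) and pass to Smith form. It then suffices to check that certain entries vanish and to locate the poles of finitely many rational functions.

### B. Linearization of an Arbitrary Controller

A discontinuous controller has no derivative, but its mean response to a random input does. The next lemma uses the score-function identity of statistics for this purpose. Signals on $[0,\infty)$ are extended by zero.

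**Lemma 2.** *Suppose that a controller rejects $w$. Then there is $c$ with the following property. For every finite or countable family of signals $g_l:\mathbb R\to\mathbb R^q$ with $\sum_l|g_l(t)|\le\frac12$, there are signals $\bar v_l$ on $[0,\infty)$ with $\|\bar v_l\|\le c$ such that:*

*(a) $(T_{zw}g_l+T_{zv}\bar v_l)(t)\to0$ as $t\to\infty$, uniformly in $l$;*

*(b) if $\sum_l|b_l|<\infty$ and $T_{iw}\sum_lb_lg_l=0$ on $(-\infty,T]$, then the $i$th block of $\sum_lb_l\bar v_l$ vanishes on $[0,T]$.*

*Proof.* For a bounded signal $w$ on $\mathbb R$, take the bounded trajectory on $\mathbb R$ of the system in Lemma 1 with $v=0$. Let $x_0[w]$ be its plant state at time zero. For $\|w\|\le1$, run the given controller with the data $(x_0[w],w)$. Run the filters alongside it and put $v=u-J\xi$.

By (3), $\limsup|v|<\gamma_1$ for a fixed $\gamma_1$. Define $\tilde v[w]$ by setting $v_i(t)$ to zero whenever $|v_i(t)|>\gamma_1$. This changes $v$ only on a bounded interval. Hence

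$$\tilde z[w]=T_{zw}w+T_{zv}\tilde v[w]$$

differs from $z$ by a decaying term. It tends to zero for each $w$, and it is bounded uniformly in $w$.

Suppose that $T_{iw}g=0$ on $(-\infty,T]$. On the trajectory driven by $g$ with $v=0$, the signals $\xi_j$, and hence $y_j$ and $u_j$, vanish up to time $T$ for $j\in\mathbf S_i$. By (2), the data $(x_0[g],g)$ give $y_j^0=0$ on $[0,T]$ for these $j$. Property (I) now yields

$$\tilde v_i[w+g]=\tilde v_i[w]\quad\text{on }[0,T]\tag{5}$$

whenever both arguments have norm at most one.

Let $\alpha_l$ be independent random variables with density $p(\alpha)=\cos^2(\pi\alpha/2)$ on $[-1,1]$, and let $\varrho_l=-p'(\alpha_l)/p(\alpha_l)$. Then

$$\mathbb E[\alpha_k\varrho_l]=\delta_{kl},\qquad\mathbb E|\varrho_l|=2,\qquad\mathbb E\varrho_l^2=\pi^2 .$$

Take $w=\sum_l\alpha_lg_l$ and define $\bar v_l=\mathbb E[\varrho_l\tilde v[w]]$. Then $\|\bar v_l\|\le2\gamma_1$, and

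$$|(T_{zw}g_l+T_{zv}\bar v_l)(t)|=|\mathbb E[\varrho_l\tilde z(t)]|\le\pi\big(\mathbb E|\tilde z(t)|^2\big)^{1/2}.$$

Dominated convergence proves (a).

For (b), let $\Phi$ be a bounded measurable function of sequences with entries in $[-2,2]$. Then

$$\frac{d}{d\epsilon}\,\mathbb E\,\Phi(\alpha+\epsilon b)\Big|_{\epsilon=0}=\sum_lb_l\,\mathbb E[\varrho_l\Phi(\alpha)].\tag{6}$$

For finitely supported $b$, this follows by differentiating the density. Total variation is subadditive over product measures, so shifting the coordinates $l>k$ changes the expectation by at most $2|\epsilon|\sup|\Phi|\sum_{l>k}|b_l|$. This extends (6) to summable $b$.

Apply (6) to $\Phi=\int_0^T\varphi^\top\tilde v_i\,dt$, with $\varphi$ an arbitrary bounded signal. The left side is zero by (5), which proves (b). ∎

Time dependence is removed by averaging, as in [14].

**Lemma 3.** *If a controller rejects $w$, then (C1) and (C2) hold.*

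*Proof.* **(C1).** Apply Lemma 2 to the $2q$ columns of $\frac1{4q}I_q\cos\omega t$ and $\frac1{4q}I_q\sin\omega t$. By complex linear combination we obtain a matrix signal $V(t)$ associated with $e^{\imath\omega t}I_q$. Its bound does not depend on $\omega$. Let $U$ be a limit point of $\frac1T\int_0^TV(t)e^{-\imath\omega t}dt$ as $T\to\infty$.

Part (a) gives $T_{zw}(\imath\omega)+T_{zv}(\imath\omega)U=0$. Part (b) gives $\operatorname{Ker}T_{iw}(\imath\omega)\subseteq\operatorname{Ker}U_i$. Hence $U_i=Q_iT_{iw}(\imath\omega)$ for some $Q_i$.

**(C2).** Choose a smooth $\chi$ supported in $(-1,1)$ with $\sum_{m\in\mathbb Z}\chi(t-m)^2=1$. Let $e_1,e_2,\dots$ be the trigonometric orthonormal basis of $L^2((-1,1);\mathbb R^q)$, ordered by frequency. Apply Lemma 2 to

$$g_{ml}(t)=c_0\,l^{-2}\chi(t-m)\,e_l(t-m),$$

with $c_0>0$ small enough.

Let $g$ be a Schwartz function and put $\|g\|_*=\sum_{r\le4}\int|g^{(r)}|$. Expanding each $\chi(\cdot-m)g$ in a Fourier series gives $g=\sum b_{ml}g_{ml}$. Four integrations by parts show that $\sum|b_{ml}|\le c\|g\|_*$. Thus $\mathcal Lg=\sum b_{ml}\bar v_{ml}$ is linear in $g$ and satisfies $\|\mathcal Lg\|\le c\|g\|_*$. It is causal by (b).

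Let $\vartheta$ be smooth, equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. For $\operatorname{Re}s>0$, put

$$g^k_s(t)=\vartheta(t-k)e^{st}I_q,\qquad\sigma(t,s)=e^{-st}\big(\mathcal Lg_s^{\lceil t\rceil}\big)(t).$$

We have $\|g_s^k\|_*\le c(s)e^{k\operatorname{Re}s}$ with $c(s)$ locally bounded. So $\sigma$ is holomorphic and locally bounded in $s$, uniformly in $t$. By Montel's theorem, $\frac1T\int_0^T\sigma(t,s)\,dt$ converges locally uniformly, along a sequence $T\to\infty$, to a holomorphic matrix $U(s)$.

Let $h$ be the impulse response of $T_{zv}$. Part (a) and causality give

$$T_{zw}(s)+\int_0^th(\tau)e^{-s\tau}\sigma(t-\tau,s)\,d\tau\to0 .$$

Averaging over $t$ yields $T_{zw}+T_{zv}U=0$.

It remains to factor $U_i$ through $T_{iw}$. Let $a(s)$ be a meromorphic vector near $\lambda$ such that $T_{iw}a$ is holomorphic. For each integer $r\ge0$, integrate around a small circle centered at $\lambda$ to form

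$$g=\oint g_s^k\,a(s)(s-\lambda)^r\,ds .$$

Then $T_{iw}g=0$ on $(-\infty,k]$. By (b), for almost every $t\ge0$ and all $r$,

$$\oint\sigma_i(t,s)\,a(s)\,e^{st}(s-\lambda)^r\,ds=0 .$$

Hence $\sigma_i(t,\cdot)a$ is holomorphic at $\lambda$, and so is $U_ia$.

Change bases so that $T_{iw}$ is in Smith form over the holomorphic germs at $\lambda$. If column $l$ has diagonal entry $d_l\ne0$, take $a$ to be the $l$th unit vector divided by $d_l$. This shows that $d_l$ divides column $l$ of $U_i$. If column $l$ is zero, divide by arbitrary powers of $s-\lambda$ instead. This shows that column $l$ of $U_i$ is zero. Therefore $U_i=Q_iT_{iw}$ with $Q_i$ holomorphic near $\lambda$. ∎

### C. Approximate Solutions with Bounded Effort

Conditions (C1) and (C2) allow $Q_i$ to have poles on the imaginary axis and at infinity. The next lemma removes them at the price of a small error. The corresponding issue in centralized almost decoupling is treated in [20].

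**Lemma 4.** *If (C1) and (C2) hold, there are $\gamma_0$ and strictly proper matrices $Q_i^m$ over $\mathbf R$, $m\ge1$, such that*

$$\|Q_i^mT_{iw}\|\le\gamma_0,\qquad\Big\|T_{zw}+\sum_iT_{zi}Q_i^mT_{iw}\Big\|\to0\quad(m\to\infty).$$

*Proof.* Omit the stations with $T_{iw}=0$. Split each nonzero invariant factor of $T_{iw}$ over $\mathbf R$ into two factors. The first carries its zeros on the imaginary axis and at infinity, and the second carries those in $\operatorname{Re}s>0$. This gives $T_{iw}=O_iV_i$ over $\mathbf R$, where:

- $O_i$ has a rational left inverse $O_i^-$ without poles in $\operatorname{Re}s>0$;
- $V_i(\imath\omega)$ has a right inverse that is bounded uniformly in $\omega$.

Consider the equation $T_{zw}+\sum_iT_{zi}X_iV_i=0$. Setting $X_i=Q_iO_i$ shows that it has local holomorphic solutions in $\operatorname{Re}s>0$ and uniformly bounded pointwise solutions on the axis. After vectorization and reduction to Smith form, it reads $d_l\,x_l=b_l$. Thus $b_l=0$ whenever $d_l=0$. Otherwise $b_l/d_l$ has no pole in $\operatorname{Re}s>0$ and is bounded on the axis, so it belongs to $\mathbf R$. Hence there is a solution $X_i$ over $\mathbf R$.

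The matrices $Q_i^\star=X_iO_i^-$ solve (4), and $Q_i^\star T_{iw}=X_iV_i$ is a matrix over $\mathbf R$. Let $\Omega$ be the finite, conjugation-invariant set of their imaginary poles. By (C1) and interpolation, some $Q_i^0$ over $\mathbf R$ make $T^0=T_{zw}+\sum_iT_{zi}Q_i^0T_{iw}$ vanish on $\Omega$. For a large fixed $r$ and $\epsilon=1/m$, set

$$\phi=\prod_{\lambda\in\Omega}\Big(\frac{s-\lambda}{s-\lambda+\epsilon}\Big)^r,\qquad\psi=\frac1{(1+\epsilon s)^r},\qquad Q_i^m=\psi\big(\phi Q_i^\star+(1-\phi)Q_i^0\big).$$

Each $Q^m_i$ is stable and strictly proper. Each first-order factor of $\phi$ has norm at most two, and $\|\psi\|=1$. This gives the bound $\gamma_0$.

The residual in (4) equals $(1-\psi)T_{zw}+\psi(1-\phi)T^0$. The first term has norm at most $r\epsilon\|sT_{zw}\|$. By telescoping, the second is a finite sum of uniformly bounded filters multiplied by

$$\frac{\epsilon\,T^0}{s-\lambda+\epsilon}=\epsilon\cdot\frac{s-\lambda}{s-\lambda+\epsilon}\cdot\frac{T^0}{s-\lambda}.$$

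Since $T^0/(s-\lambda)$ is stable, this term is also $O(\epsilon)$. ∎

## IV. Distributed Rejection Controller

Equation (4) lets station $i$ use data from all of $\mathbf S_i$. Where links are missing, these data must travel through the plant. This idea goes back to [10], and is close to the periodic schemes of [12], [13]. We use a digital version, in which the receiver takes the sign of a finite difference.

**Lemma 5.** *Let the coupling $j\to i$ be visible. There is $\mu>0$ with the following property. In any prescribed time window during which the controls are otherwise constant, station $j$ can deliver any finite binary word to station $i$ by adding pulses of amplitude at most $\mu$. Delivery is error-free for every state and every $w$ with $\|w\|\le1$.*

*Proof.* Take $a,b$ from the definition of visibility, with $|b|=1$, and let $r\ge1$ be the relative degree of $a^\top P_{ij}b$. Then $a^\top D_i=0$, so $a^\top y_i$ is continuous. For a step $h>0$, write

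$$(\zeta-1)\det(\zeta I-e^{Ah})=\sum_{l=0}^{n+1}p_l\zeta^l .$$

In a slot $[t,t+(n+1)h]$, the sender adds $\pm\mu b$ during the last step. The receiver computes $\sum_lp_l\,a^\top y_i(t+lh)$.

By the Cayley–Hamilton theorem, $x(t)$ and the constant controls contribute zero. The pulse contributes $\pm\mu(c_1h^r+O(h^{r+1}))$ with $c_1\ne0$. By visibility, $w$ contributes at most $c_2h^r$ in absolute value. For large $\mu$ and all small $h$, the sign therefore reveals the bit. To send a word, use a prefix-free code and a fixed sequence of such slots whose total length fits in the window. ∎

**Assumption 3.** For every coupling $j\to i$, there is a path from $j$ to $i$ made of links and visible couplings.

**Theorem 1.** *Under Assumptions 1–3, a well-posed controller that rejects $w$ exists if and only if (C1) and (C2) hold. The controller can be chosen to apply piecewise constant controls and to send only bits. Necessity does not require Assumption 3.*

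*Proof.* Necessity is Lemma 3. For sufficiency, take $Q_i^m$ from Lemma 4.

*Step 1: an ideal law.* The signal

$$\eta=\xi-T_{\xi v}(u-J\xi)$$

does not depend on the applied control. Its part $\eta^i=(\eta_j)_{j\in\mathbf S_i}$ equals $T_{iw}w+\zeta^i$, where $\zeta^i$ is linear in $x_0$ and decays exponentially.

Choose times $0<\tau_0<\tau_1<\cdots$, with gaps tending to infinity, such that $|(Q_i^m\zeta^i)(t)|\le|x_0|/m$ for $t\ge\tau_{m-1}$. Let $\chi_m$ be the piecewise linear hat function with $\chi_m(\tau_m)=1$ and support $[\tau_{m-1},\tau_{m+1}]$. Define

$$v_i^\star=\sum_{m\ge1}\chi_m\,Q_i^m\eta^i .$$

Then $v_i^\star=\sum_m\chi_mQ_i^mT_{iw}w+o(1)$, so $\limsup|v^\star|\le\gamma_0$.

For each fixed $\tau$, the sum $\sum_m|\chi_m(t)-\chi_m(t-\tau)|$ is at most two and tends to zero. Dominated convergence in the convolution with $T_{zv}$, followed by Lemma 4, gives

$$T_{zw}w+T_{zv}v^\star=\sum_m\chi_m\Big(T_{zw}+\sum_iT_{zi}Q_i^mT_{iw}\Big)w+o(1)\to0 .\tag{7}$$

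*Step 2: implementation.* By linearity,

$$(J\xi)_i+v_i^\star=\sum_{j\in\mathbf S_i}\pi_{ij},$$

where station $j$ can compute $\pi_{ij}$ causally from its own $y_j$ and $u_j$. On $[0,t]$, the signal $v^\star$ has Lipschitz constant at most $(1+|x_0|)\Lambda(t)$, for a nondecreasing $\Lambda\ge1$ that does not depend on $(x_0,w)$. Choose sampling times $t_l\uparrow\infty$ with

$$(t_{l+1}-t_{l-1})\Lambda(t_{l+1})\to0 .$$

During $[t_{l-1},t_l)$, round each $\pi_{ij}(t_{l-1})$ to precision $1/l$ and relay it from $j$ to $i$. Assumption 3 supplies a route. Each hop has its own window, and Lemma 5 handles the hops along couplings. Choose the windows so that their total length over all time is finite.

On $[t_l,t_{l+1})$, station $i$ applies the sum of the rounded values, together with its signaling pulses. On the first interval it applies pulses only. The control in each window is fixed by earlier data, so this controller is well posed.

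*Step 3: convergence.* For $t\in[t_l,t_{l+1})$, the signal $v=u-J\xi$ satisfies

$$v(t)=v^\star(t)+J\big(\xi(t_{l-1})-\xi(t)\big)+o(1)+\text{pulses}.\tag{8}$$

Let $X(t)=\sup_{[0,t]}|(x,\xi)|$. On $[0,t]$ we have $|\dot\xi|\le c(1+X(t))$, so the second term of (8) is $o(1)(1+X(t))$. The system of Lemma 1 is stable. Hence $X(t)\le c'+\frac12X(t)$ for large $t$, with $c'$ independent of $t$.

Thus $X$ is bounded, and the second term of (8) tends to zero. It follows that $\limsup|v|\le\gamma_0+\mu$, where $\mu$ is the largest pulse amplitude. This gives the bound in (3). The pulses are bounded and occupy a set of finite measure, so their effect on the state tends to zero. Equation (7) now gives $z\to0$. ∎

**Corollary 1.** *Let Assumption 2 hold.*

*(a) If $\mathcal G$ is strongly connected, the inputs with $\|w\|\le1$ can be rejected if and only if (C1) and (C2) hold.*

*(b) Let $\mathcal G$ be arbitrary and let $k\ge n$. The inputs with $\|(\frac d{dt}+1)^kw\|\le1$ can be rejected if and only if (C2) holds and (C1) holds with $c(1+|\omega|)^k$ in place of $c$.*

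*Proof.* In (a), links alone satisfy Assumption 3. In (b), append the generator $\theta^k$ of $w$ to the plant. The new unknown input reaches each $y_i$ with relative degree at least $k$. A nonzero entry of $P_{ij}$ has relative degree at most $n$, so every coupling is visible. The matrices $T_{zw}$ and $T_{iw}$ are multiplied by $\theta^k$, which changes only the bound in (C1). ∎

**Remark 1.** Theorem 1 identifies a limit on what controllers can do. Its construction uses an exact model, synchronized clocks and unbounded sampling rates. We claim no robustness to noise that is not included in $w$.

## V. Undecidability with Masked Couplings

A station behind a masked coupling can be forced to treat the sender's action exactly as it treats the unknown input. The plant can then compose two controllers, and so impose nonlinear equations on them.

Network codes are known to encode polynomial equations [21], and the three-station additivity check below resembles the linearity test of [22]. The use of differential equations to encode integers goes back to Adler [23].

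We use the Davis–Putnam–Robinson–Matiyasevich theorem [24]. It states that, for every recursively enumerable set $\Sigma\subseteq\mathbb Z$, there is an integer polynomial $\Delta$ such that

$$\Sigma=\{\nu_0\in\mathbb Z:\ \Delta(\nu_0,\nu_1,\dots,\nu_k)=0\text{ for some }\nu_1,\dots,\nu_k\in\mathbb Z\}.$$

### A. The Plant

For a real parameter $\nu$, consider the following equations in functions on $\mathbb R$, where $l=0,\dots,k$:

$$\begin{gathered}\alpha'=-\beta,\qquad\beta'=\alpha,\qquad\alpha^2+\beta^2=1,\\ \nu_l'=0,\qquad\alpha_l'=-\nu_l\beta_l,\qquad\beta_l'=\nu_l\alpha_l,\qquad\alpha_l^2+\beta_l^2=1,\\ \beta_l=\delta_l\beta,\qquad\nu_0=\nu,\qquad\Delta(\nu_0,\dots,\nu_k)=0.\end{gathered}\tag{9}$$

**Lemma 6.** *If (9) has a bounded solution, with derivatives taken in the distributional sense, then $\nu\in\Sigma$. If $\nu\in\Sigma$, it has a solution in trigonometric polynomials of period $2\pi$.*

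*Proof.* In any solution, $\nu_l$ is constant, $\beta=\sin(t-t_0)$ and $\beta_l=\sin(\nu_lt+\varphi_l)$. Since $\delta_l$ is bounded, $\beta_l$ vanishes at $t_0$ and at $t_0+\pi$. So $\nu_l$ is an integer, and $\nu\in\Sigma$. Conversely, take $t_0=\varphi_l=0$ and $\delta_l=\sin(\nu_lt)/\sin t$. ∎

Introduce variables for monomials and rewrite (9), in unknowns $f_1,\dots,f_r$, as relations of two types:

$$\text{(P)}\quad f_af_b=\ell(f),\qquad\qquad\text{(D)}\quad f_a'=\ell(f).$$

Here $\ell(f)=c_0+\sum_dc_df_d$ depends on the relation. An equation $\ell(f)=0$ is expressed by adding $\ell(f)$ to the right side of a second copy of a product relation. For each second factor $f_b$ in (P), add a relation (D) that names $f_b'$ as a new variable. Lemma 6 remains valid. All coefficients are integers, except for one constant term, which equals $\nu$.

The plant has two scalar unknown inputs and no links. Stations 1, 2 and 3 have controls $u_1,u_2,u_3\in\mathbb R^r$, with

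$$y_1=w_1,\qquad y_2=w_2,\qquad y_3=w_1+w_2,\qquad z_0=\theta(u_3-u_1-u_2).$$

Write $\ell[u_2]=c_0w_2+\sum_dc_du_{2,d}$. Each relation $\rho$ adds a station with a scalar control $u_\rho$. It also gives station 2 one more scalar control $n_\rho$. The new measurement and regulated output are

$$\begin{aligned}\text{(P)}\quad&y_\rho=w_1+\theta u_{2,b},&z_\rho&=\theta\big(u_\rho-u_{1,a}-\theta\ell[u_2]-\theta^2n_\rho\big),\\ \text{(D)}\quad&y_\rho=w_1+\theta w_2,&z_\rho&=\theta\big(u_\rho-u_{1,a}-\theta u_{2,a}-\theta^2\ell[u_2]-\theta^3n_\rho\big).\end{aligned}$$

Realize each factor $\theta$ by one state. The result has the form (1), with $A+I$ nilpotent. Its entries are integers, except for one entry of $E$, which equals $\nu$.

### B. The Undecidability Theorem

**Theorem 2.** *For every recursively enumerable $\Sigma\subseteq\mathbb Z$, the plant above has the following properties.*

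*(a) If $\nu\in\Sigma$, a finite-dimensional linear $2\pi$-periodic controller rejects $w$, and gives $z\equiv0$ from rest.*

*(b) If $\nu\notin\Sigma$, then for every well-posed controller there is $w$ with $\|w\|\le1$ such that, from $x_0=0$, either $u$ is unbounded or $z$ does not tend to zero.*

*Consequently, the existence of a rejecting controller is undecidable for integer plants (1) with $A$ Hurwitz, $q=2$ and no links.*

*Proof of (a).* Take the trigonometric solution $f$. Set $u_{i,a}=f_a(t)y_i$ for $i=1,2,3$. For each relation $\rho$, set $u_\rho=f_a(t)y_\rho$, with the index $a$ of that relation.

Viewing smooth functions as multiplication operators, the product rule gives $f\theta=\theta f+\theta f'\theta$. Iterating,

$$\begin{aligned}f_a\theta f_b&=\theta f_af_b+\theta^2(f_a'+f_a''\theta)f_b,\\ f_a\theta&=\theta f_a+\theta^2f_a'+\theta^3(f_a''+f_a'''\theta).\end{aligned}$$

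Choose $n_\rho=(f_a'+f_a''\theta)f_bw_2$ for (P), and $n_\rho=(f_a''+f_a'''\theta)w_2$ for (D). Then $z\equiv0$ from rest. The closed loop is a cascade of stable lags and bounded gains, so (3) holds for every initial state.

*Proof of (b).* Suppose that, from rest, every $w$ with $\|w\|\le1$ gives bounded $u$ and $z\to0$. We show that $\nu\in\Sigma$.

*Step 1: uniform bounds.* Call an admissible input on a bounded interval $[0,T]$ a *prefix*. There are a prefix $\pi_0$ and a constant $\gamma$ such that every continuation of $\pi_0$ gives $\|u\|\le\gamma$. Otherwise, by causality, we could extend prefixes successively so that $|u|$ exceeds $1,2,\dots$. Their union would be an input with unbounded $u$.

Likewise, for each $m$, the prefix $\pi_0$ has an extension $\pi_m$, of some length $T_m$, all of whose continuations give $|z(t)|\le1/m$ for $t\ge T_m$. Otherwise successive extensions would produce an input with $|z|>1/m$ at arbitrarily late times.

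*Step 2: linear operators.* Let $\mathcal B$ be the set of scalar signals on $\mathbb R$ that have norm at most one and vanish on some left half-line. Given $g_1,g_2\in\mathcal B$, take $m$ so large that both vanish before $-m$. Continue $\pi_m$ by $w_i(t)=g_i(t-T_m-m)$. Subtract the run with $g_1=g_2=0$, and shift time back by $T_m+m$.

The resulting increments of $u_1,u_2,u_3$ have the form $\kappa_1^m(g_1)$, $\kappa_2^m(g_2)$ and $\kappa_3^m(g_1+g_2)$. These maps are causal, vanish at zero and are bounded by $2\gamma$.

Write $e\approx e'$ if $\|\theta(e-e')\|\le c/m$ for an absolute constant $c$. The bound on $z_0$ gives

$$\kappa_3^m(g_1+g_2)\approx\kappa_1^m(g_1)+\kappa_2^m(g_2).$$

Setting one argument to zero shows that the three maps agree on $\mathcal B$ up to $\approx$. It follows that

$$\kappa_1^m(g+g')\approx\kappa_1^m(g)+\kappa_1^m(g')\qquad(g,\ g',\ g+g'\in\mathcal B).\tag{10}$$

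Adding $p$ copies of $g$ and dividing by $p$, we obtain for $i=1,2$

$$\|g\|\le1/p\quad\Longrightarrow\quad\|\theta\kappa_i^m(g)\|\le2\gamma/p+c/m.\tag{11}$$

Fix a free ultrafilter on the indices $m$, and let $Kg$ be the weak-star limit of $\kappa_1^m(g)$ along it. For bounded signals that vanish on a common left half-line, weak-star convergence implies that their images under $\theta$ converge uniformly on every $(-\infty,t]$. Since $\theta$ is injective, $Kg$ is also the limit of $\kappa_2^m(g)$, and (10) shows that $K$ is additive on $\mathcal B$. It is also bounded and causal. So it extends to a bounded linear causal operator, with components $K_1,\dots,K_r$.

*Step 3: operator identities.* Consider a relation $\rho$ of type (P). By (11), if $g$ is small enough, then $h_m=\theta\kappa^m_{2,b}(g)$ has norm at most $\frac12$ for large $m$.

Station $\rho$ receives the same measurement in the two runs $(g_1,g_2)=(0,g)$ and $(h_m,0)$. Its control affects no measurement, so well-posedness forces it to act identically in both. Comparing the two values of $z_\rho$ gives

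$$\kappa^m_{1,a}(h_m)\approx\theta\Big(c_0g+\sum_dc_d\kappa^m_{2,d}(g)\Big)+\theta^2n^m,$$

where $n^m$ is the increment of $n_\rho$ and $\|n^m\|\le2\gamma$.

Along the ultrafilter, $h_m\to h=\theta K_bg$ uniformly on every $(-\infty,t]$. By (10), (11) and causality, $\theta\kappa_1^m(h_m)-\theta\kappa_1^m(h)$ tends to zero on each such half-line. Let $Zg$ be the limit of $n^m$, and write $\ell(K)=c_0I+\sum_dc_dK_d$. For small $g$ we obtain

$$K_a\theta K_b\,g=\theta\,\ell(K)\,g+\theta^2Zg.\tag{12}$$

This identity shows that $Z$ is linear and causal. It is bounded on a ball, so it extends to a bounded operator, and (12) holds for all $g$. For a relation of type (D), the same argument with $h_m=\theta g$ gives

$$K_a\theta=\theta K_a+\theta^2\ell(K)+\theta^3Z,\tag{13}$$

with another bounded linear causal operator $Z$.

*Step 4: high-frequency limit.* If $K$ is bounded, linear and causal, then $Kg$ is bounded on $(-\infty,t]$ by $\|K\|\sup_{\tau\le t}|g(\tau)|$. Our operators and identities therefore extend to locally bounded signals that tend to zero at $-\infty$.

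For real $s\ge1$, put $e_s(t)=e^{st}$ and write $K_ae_s=\sigma_ae_s$ and $Ze_s=\sigma_Ze_s$. The functions $\sigma_a$ and $\sigma_Z$ are bounded uniformly in $t$ and $s$. Let $p=s+1$, and let $M$ be convolution with $pe^{-pt}$, $t\ge0$. For bounded $\varphi$,

$$\theta(\varphi e_s)=p^{-1}(M\varphi)e_s,\qquad(M\varphi)'=p(\varphi-M\varphi).$$

Applying (13) to $e_s$ gives $\sigma_a=M\big(\sigma_a+p^{-1}M\ell(\sigma)+p^{-2}M^2\sigma_Z\big)$. Differentiating,

$$\sigma_a'=M\ell(\sigma)+O(1/s).\tag{14}$$

In particular, for each second factor $f_b$ in (P), the function $\sigma_b$ is Lipschitz uniformly in $s$. Hence, for $\tau\le t_0$,

$$|(M\sigma_b)(\tau)-\sigma_b(t_0)|\,e^{s\tau}\le c\,(t_0-\tau+1/s)\,e^{s\tau}\le c\,e^{st_0}/s .$$

By causality, $K_a\big((M\sigma_b)e_s\big)=\big(\sigma_a\sigma_b+O(1/s)\big)e_s$ on $[t_0-1/s,t_0]$. Since $t_0$ is arbitrary, this holds on $\mathbb R$. Applying (12) to $e_s$ now gives

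$$\sigma_a\sigma_b=M\ell(\sigma)+O(1/s).\tag{15}$$

Choose a sequence $s\to\infty$ along which every $\sigma_a$ converges weak-star to a bounded function $f_a$. The uniformly Lipschitz ones then converge locally uniformly. Since $M$ is an approximate identity, (14) and (15) pass to the limit and become (D) and (P). So (9) has a bounded solution, and $\nu\in\Sigma$ by Lemma 6. This proves (b).

The last assertion follows by taking $\Sigma$ to be nonrecursive. ∎

**Remark 2.** For $\Sigma=\mathbb Z$, rejection is possible exactly when one entry of the plant is an integer. Thus solvability is not a semialgebraic property of the plant, even in fixed dimensions. The couplings in this plant miss visibility by one order of relative degree, so Assumption 3 cannot be relaxed by even that much.

**Remark 3.** The terms $D_iw$ are not essential for undecidability. Replace each $y_i$ by $\theta y_i$. Part (b) persists, and in (a) the stations recover their former measurements by applying $\frac d{dt}+1$.

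## VI. Case Study

### A. Vehicle Platoon

Use the vehicle model of [1], with a leader $0$ whose input $w$ is bounded and unknown. Let $e_i$ be the deviation of follower $i$ from its desired position relative to the leader, and let $e_0=0$. Then

$$\tau\dddot e_i+\ddot e_i=u_i-w,\qquad i\in\mathbf N .$$

The regulated output is the whole error state. Each follower measures an arbitrary collection of differences $e_a-e_b$, and $\mathcal G$ is arbitrary. This differs from [1], where absolute positions and velocities are measured.

**Corollary 2.** *Whenever this platoon satisfies Assumption 2, the leader's input can be rejected.*

*Proof.* Every nonzero transfer function from a control, or from $w$, to a measurement has relative degree three. So Assumption 3 holds.

Fix $i$. Every follower that appears in a measurement of $\mathbf S_i$ belongs to $\mathbf S_i$. One of these measurements involves the leader. Otherwise a common displacement of the vehicles in $\mathbf S_i$ would be invisible to them, contrary to Assumption 2. Thus some $e_j$ with $j\in\mathbf S_i$ is measured within $\mathbf S_i$.

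Suppose that $T_{iw}(\lambda)=0$ with $\operatorname{Re}\lambda\ge0$. Then the exponential response to $w=e^{\lambda t}$ with $v=0$ has $e_j=0$ and $u_j=0$, which contradicts the vehicle equation. So the column $T_{iw}$ has a local holomorphic left inverse $T_{iw}^-$ at every such $\lambda$.

The trajectory with zero error and $u_1=\dots=u_N=w$ has $v_i=U_iw$ for some $U_i\in\mathbf R$. Hence $Q_i=U_iT_{iw}^-$ satisfies (C1) and (C2), and Theorem 1 applies. ∎

Rejection in this platoon therefore needs no sensors or links beyond those needed for stabilization. For example, one front gap sensor per follower suffices without any radio.

### B. Two Small Examples

Both examples have $w\in\mathbb R^2$, $A=-I$ and no links.

First, let $u_1$ be scalar and take

$$y_1=w,\qquad y_2=\theta u_1,\qquad z=\operatorname{col}\big(\theta u_1,\ \theta(u_2-w)\big).$$

Under LTI control, the map from $w$ to $u_2$ has rank at most one at each frequency, so the error cannot even be made arbitrarily small. But the coupling $1\to2$ is visible, and $Q_1=0$, $Q_2=[(s+1)I\ \ 0]$ satisfy (C1) and (C2). By Theorem 1, rejection is possible, although the signaling channel is itself a regulated output.

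Second, let $a_1,a_2,a_3$ be the vectors $(1,0)^\top$, $(0,1)^\top$, $(1,1)^\top$, and take

$$y_i=a_i^\top w,\qquad z=\theta\Big(\sum_ia_iu_i-\Gamma w\Big).$$

For every set of stations, the remaining actuators can cancel each input direction that this set cannot see. This holds for every matrix $\Gamma$. Yet (4) requires $\Gamma\in\operatorname{span}\{a_ia_i^\top\}$. So rejection is possible, by any controller, exactly when $\Gamma$ is symmetric. Comparing unseen and controllable subspaces across cuts therefore cannot replace equation (4).

## VII. Conclusions

For plants that satisfy the stabilizability assumption, distributed rejection of sufficiently smooth unknown inputs is decided by one linear equation. This holds on every graph and over all well-posed causal controllers. The same test applies to bounded inputs when every masked coupling can be bypassed by links and visible couplings. Without that assumption, the problem is undecidable. Two questions remain open: the best accuracy under a limited sampling rate, and the smallest number of stations for which undecidability occurs.
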